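# A Sharp Sample Size Threshold for Bootstrap Density Estimation in Regular High-Dimensional Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study autoregressions $X_i=g(X_{i-1})+e_i$ in $\mathbb R^d$ with an unknown error density, and ask how many observations are needed to estimate the stationary law in total variation as $d$ grows. Let $H$ be the mutual information between $X_i$ and $e_i$. For $g(x)=Ax$ it equals $\log(1/|\det A|)$. We assume polynomial bounds on moments, smoothness and mixing time, a root-n estimator of $g$, and concentration of the information density around $H$, where $\log^5d\le H\le d^{O(1)}$. Then the error of the smoothed residual bootstrap based on $e^{aH}$ observations tends to zero if $a>1$, and to one if $0<a<1$. The map $g$ need not be contractive. When it is uniformly contractive, the same threshold is minimax over a class of error densities defined by such concentration. Finally, consider linear models whose errors are arbitrary standard Gaussian location mixtures with centers in a ball of radius $\sqrt d$, and whose singular values lie in $[1-2\alpha,1-\alpha]$ with $1/d\le\alpha\le1/4$. Here polynomially many observations suffice if and only if $1/|\det A|$ is polynomial in $d$.

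**Keywords:** Residual bootstrap; nonparametric density estimation; nonlinear autoregressive process; curse of dimensionality; Lyapunov exponents; minimax sample size.

## 1 Introduction

Density estimation from independent data is expensive in high dimension. If a density on $\mathbb R^d$ is only known to have light tails and to change little under small translations, accuracy $\epsilon$ requires a sample size of order at least $\epsilon^{-d}$ (De et al. (2019)).

A time series model can help. Saavedra & Cao (1999) estimated the marginal density of a moving average at the root-n rate, and Schick & Wefelmeyer (2007) did so for invertible linear processes. Kim et al. (2015) and Truquet (2019) covered nonlinear models with parametric dynamics. Chang & Politis (2011) proposed to obtain this gain by simulating a very long residual bootstrap series. In their experiments, small coefficients and multimodal errors reduced the advantage or reversed it.

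These results concern scalar series. They do not say how large $n$ must be, as a function of the dimension, before the error begins to fall. Nor do they say which feature of the dynamics decides this.

We show that, under regularity conditions, the deciding feature is the rate at which the dynamics contract volume. For example, let $X_i=AX_{i-1}+e_i$, where $A$ is unknown, its singular values lie in a fixed compact subset of $(0,1)$, and the errors have any isotropic log-concave density. The total variation error of the residual bootstrap then passes from one to zero at

$$n=|\det A|^{-1+o(1)}. \tag{1}$$

For a regular nonlinear model with invertible $g$, the sum of the Lyapunov exponents replaces $\log|\det A|$. For uniformly contractive $g$, no estimator has a lower threshold over the class of Section 2.3, which includes multimodal errors. Small coefficients and multimodality thus appear together in the lower bound.

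The closest earlier results treat a single convolution. The soft covering lemma of Wyner (1975) and Han & Verdú (1993) says that about $e^H$ random inputs reproduce the output law of a channel with mutual information $H$. Goldfeld et al. (2020) bound the error of a Gaussian-smoothed empirical measure by $e^{O(d)}n^{-1/2}$. In our problem the channel is itself the unknown stationary law. The bootstrap must generate it from one starting point, using the same residuals at every step.

Franke et al. (2002) proved convergence of the bootstrap stationary law for scalar series, using a consistent estimate of the transition density. Here the estimated error density is asymptotically singular to the true one, so a different argument is needed. We show that a truncated bootstrap transition operator nevertheless converges in operator norm.

The use of operator concentration to pass a spectral gap to a random set of maps comes from Landau & Russell's (2004) proof of the theorem of Alon & Roichman (1994). The test sets in our lower bounds are the usual ones of channel coding. The quantity $H$ is the entropy of Furstenberg (1963), and its relation to volume contraction is classical (see Ruelle (1997)).

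Section 2 describes the estimator and states the general results. Section 3 applies them, and Section 4 concludes. The conditions and quoted inequalities are collected in Appendix A, and the proofs in Appendix B.

## 2 Nonlinear AR(1) Density Estimation

### 2.1 The estimator

We observe $X_0,\dots,X_n$ from a stationary process in $\mathbb R^d$,

$$X_i=g(X_{i-1})+e_i,\qquad e_i\text{ iid with density }f, \tag{2}$$

where $e_i$ is independent of the past. Throughout, $g$ is a Borel map under which preimages of Lebesgue null sets are null. Let $\pi$ be the stationary law and $q$ the density of $g(X_0)$. Then $\pi$ has density $h(x)=\int q(x-u)f(u)\,du$. Write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

Given an estimator $\hat g$, form the residuals $\hat e_i=X_i-\hat g(X_{i-1})$. Let the $I_j$ be uniform on $\{1,\dots,n\}$ and the $G_j$ standard normal, independent of each other and of the data. Generate

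$$X_0^*=X_0,\qquad X_j^*=\hat g(X^*_{j-1})+\hat e_{I_j}+bG_j,\qquad b=n^{-1/4}. \tag{3}$$

Our estimator $\hat\pi_n$ is the conditional law of $X_k^*$ given the data, where $k$ is a burn-in length. Its density is the limit of kernel estimates computed from more and more independent runs of (3).

We will bound a larger error than $\mathrm{TV}(\hat\pi_n,\pi)$, namely

$$\mathcal E_n=\sup_{B_0,\dots,B_k}\Big|\mathbb P^*(X^*_{k+j}\in B_j,\ 0\le j\le k)-\mathbb P(X_j\in B_j,\ 0\le j\le k)\Big|.$$

The supremum is over all Borel sets, and $\mathbb P^*$ denotes probability given the data.

Define the information density and its mean by

$$\iota(x,u)=\log\frac{q(x-u)}{h(x)},\qquad \iota=\iota(X_1,e_1),\qquad H=\mathbb E\iota,$$

with $\iota(x,u)=-\infty$ unless $0<h(x)<\infty$. If $g$ is a diffeomorphism, a change of variables gives

$$\iota=-\log|\det Dg(X_0)|+\log h(X_0)-\log h(X_1). \tag{4}$$

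When these terms are integrable, stationarity gives

$$H=-\mathbb E\log|\det Dg(X_0)|.$$

This is minus the sum of the Lyapunov exponents, when they exist.

Conditions A.1–A.4 of Appendix A involve two constants. The constant $K\ge d$ bounds second moments, the $L^1$-Lipschitz constant of $f$, and the root-n error of $\hat g$. The constant $\tau$ is a mixing time of the true process. Nothing is assumed about the mixing of the bootstrap process.

**Theorem 2.1.** *Let A.1–A.4 hold, let $n\ge K$ and $k\ge25d\tau\log^2n$, and put $r_n=k^3K^2n^{-1/8}$. There is an absolute constant $C$ such that, for every $t\ge0$,*

$$\mathbb E\,\mathcal E_n\le Ck^2\Big\{\mathbb P(\iota>t)+\frac{e^t}{n}\Big\}^{1/2}+Cr_n. \tag{5}$$

*If $q$ is also $L^1$-Lipschitz (A.5), then*

$$\mathbb E\,\mathrm{TV}(\hat\pi_n,\pi)\ge\mathbb P(\iota>t)-\frac{n}{e^t}-Cr_n. \tag{6}$$

Apart from their effect on $\iota$, dimension, smoothness and mixing time enter only polynomially.

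### 2.2 The threshold

Now consider a sequence of models with $d\to\infty$. A quantity is *negligible* if it is $O(d^{-c})$ for every $c$. The sequence is *regular* if A.1–A.5 hold with $K,\tau\le d^{O(1)}$, and if

$$\log^5d\le H\le d^{O(1)},\qquad \mathbb P\big(|\iota-H|>H/\log^3d\big)\ \text{is negligible}. \tag{7}$$

Section 3 gives examples. From now on the estimator uses $k=\lceil25d\tau\log^2n\rceil$.

**Theorem 2.2.** *Consider a regular sequence, and let $n=\lceil e^{aH}\rceil$ with $a$ fixed.*

*(i) If $a>1$, then $\mathbb E\,\mathcal E_n\to0$. In particular, $\mathbb E\,\mathrm{TV}(\hat\pi_n,\pi)\to0$.*

*(ii) If $0<a<1$, then $\mathbb E\,\mathrm{TV}(\hat\pi_n,\pi)\to1$.*

In both cases the bootstrap error density is asymptotically singular to $f$. The balls of radius $2b\sqrt d$ around the residuals carry at least $1-e^{-d/2}$ of its mass. Comparing $f$ with its Gaussian smoothing at scale $n^{-1/8}$ shows that their mass under $f$ is at most $n(4n^{-1/8})^d+K^2n^{-1/8}$.

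### 2.3 Optimality

Fix a regular sequence $(g,f)$ with information $H$, and suppose that $g$ is $\rho$-Lipschitz for a fixed $\rho<1$. Let $\mathcal F_d$ consist of all error densities $f'$ for which the model $(g,f')$ satisfies A.1 and A.2 with constant $d^{\log d}$, and has an information density $\iota'$ with

$$\mathbb P\big(|\iota'-H|>H/\log d\big)\le(dH)^{-9}.$$

This class contains $f$ for large $d$. Write $\pi_{f'}$ for the stationary law of $(g,f')$. An estimator means any probability measure computed from $X_0,\dots,X_n$.

**Theorem 2.3.** *For a regular, uniformly contractive sequence as above, with $g$ known and $n=\lceil e^{aH}\rceil$,*

$$\inf_{\tilde\pi}\ \sup_{f'\in\mathcal F_d}\mathbb E\,\mathrm{TV}(\tilde\pi,\pi_{f'})\longrightarrow\begin{cases}0,&a>1,\\ 1,&0<a<1.\end{cases}$$

*The first limit is attained by the bootstrap (3) with $\hat g=g$.*

## 3 Applications

### 3.1 Application: AR(1) with log-concave errors

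Let $g(x)=Ax$ and $\hat g(x)=\hat Ax$. Here $\hat A$ is the slope in the least squares regression of $X_i$ on $X_{i-1}$ and a constant.

**Corollary 3.1.** *Let $f$ be log-concave with mean zero and identity covariance. Suppose that $\|A\|\le1-1/d$, $\|A^{-1}\|\le d^{O(1)}$ and $\log(1/|\det A|)\ge\sqrt d\log^5d$. Then the sequence is regular with $H=\log(1/|\det A|)$, so the bootstrap has threshold (1).*

*If moreover $\|A\|\le\rho$ for a fixed $\rho<1$, then $\mathcal F_d$ contains all such densities for large $d$. In that case the bootstrap based on $\hat A$ attains the first limit in Theorem 2.3.*

For $A=\rho I$ with $\rho$ fixed, the threshold is $\rho^{-d(1+o(1))}$, whatever the shape of the isotropic log-concave density.

### 3.2 Application: nonlinear AR(1)

**Corollary 3.2.** *Let $g$ be a $C^2$ diffeomorphism with $g(0)=0$ such that, uniformly on $\mathbb R^d$,*

$$\|Dg\|\le\rho<1,\qquad\|(Dg)^{-1}\|\le d^{O(1)},\qquad\big|\nabla\log|\det Dg|\big|\le C\sqrt d.$$

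*Let $f$ be a positive $C^1$ density with mean zero, bounded gradient and Poincaré constant at most $C$. Suppose that $(\mathbb E|\nabla\log f(e_1)|^p)^{1/p}\le C_p\sqrt d$ for every $p$, where $\rho,C,C_p$ do not depend on $d$. If $g$ is known, or has an estimator satisfying A.4 with polynomial $K$, then the sequence is regular with $H=-\mathbb E\log|\det Dg(X_0)|$. Hence Theorems 2.2 and 2.3 apply.*

Theorem 2.2 also covers maps that expand distances. A simple example has standard normal errors and known $g(x)_j=x_j/2+\arctan x_j$. Its coordinates are independent geometrically ergodic chains. Thus $\tau=O(\log d)$, and $\iota$ is a sum of $d$ iid variables with positive mean and all moments.

### 3.3 Application: when polynomial sample sizes suffice

The last result has no concentration assumption. Let $1/d\le\alpha\le1/4$, and let $g(x)=Ax$ have all its singular values in $[1-2\alpha,1-\alpha]$. Then

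$$\alpha d\le\log(1/|\det A|)\le3\alpha d.$$

Let the error law be $\nu*N(0,I)$, where $\nu$ is an arbitrary law on the ball $\{|x|\le\sqrt d\}$.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following hold for these models as $d\to\infty$.*

*(i) If $n=\lceil\exp\{C(\alpha d+\log d)\}\rceil$, the bootstrap based on $\hat A$ satisfies $\mathbb E\,\mathcal E_n\to0$, uniformly in $A$ and $\nu$.*

*(ii) If $\alpha d/\log d\to\infty$ and $n\le e^{\alpha d/400}$, the minimax total variation risk over $\nu$ tends to one. This holds for every such sequence of matrices $A$, even if $A$ is known.*

*Thus uniformly consistent estimation from $d^{O(1)}$ observations is possible if and only if $|\det A|\ge d^{-O(1)}$.*

## 4 Conclusions

In regular autoregressions, the logarithm of the sample size needed by the residual bootstrap is, to first order, the information that an observation carries about its latest error. For smooth invertible dynamics this is the rate of volume contraction. Above the threshold the bootstrap reproduces the stationary law in total variation, although it fails completely to reproduce the error density in that metric.

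The results locate the onset of consistency; they do not give a root-n rate beyond it. Sharp optimality is proved for uniform contractions and the class $\mathcal F_d$. Smaller classes, such as the log-concave densities alone, may admit better estimators. Without (7), Theorem 2.1 still holds, but its two bounds need not meet.

## 5 Appendix A: Technical conditions

### 5.1 Conditions on the model

Let $K\ge\max(d,3)$ and $\tau\ge1$, and let $P$ be the transition kernel of (2).

**A.1.** $\mathbb E|X_0|^2\le K^2$ and $\mathbb E|e_1|^2\le K^2$.

**A.2.** $\int|f(x-v)-f(x)|\,dx\le K|v|$ for all $v$.

**A.3.** $\beta(j):=\int\mathrm{TV}(P^j(x,\cdot),\pi)\,\pi(dx)\le2e^{-j/\tau}$ for all $j\ge1$.

**A.4.** $\Delta:=\sup_x|\hat g(x)-g(x)|/(1+|x|)$ satisfies $\mathbb E\min(1,\Delta)\le Kn^{-1/2}$.

**A.5.** $\int|q(x-v)-q(x)|\,dx\le K|v|$ for all $v$.

### 5.2 Quoted inequalities

**(BCL)** (Ball et al. (1994).) For $p\ge2$, the Schatten norm satisfies
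$$\tfrac12\big(\|T+T'\|_{S_p}^2+\|T-T'\|_{S_p}^2\big)\le\|T\|_{S_p}^2+(p-1)\|T'\|_{S_p}^2.$$
By iteration and symmetrization, iid random operators with $\|T_i\|_{S_p}\le L$ therefore satisfy
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nT_i-\mathbb ET_1\Big\|_{S_p}\le2L\sqrt{p/n}.$$

**(BM)** (Bobkov & Madiman (2011).) There is an absolute $c>0$ such that, if $X$ has a log-concave density $h$ on $\mathbb R^d$, then for all $s>0$,
$$\mathbb P\big(|\log h(X)-\mathbb E\log h(X)|\ge s\sqrt d\big)\le2e^{-cs}.$$

**(P)** (See Milman (2009).) Suppose that $\mathrm{Var}_\mu F\le C_0\int|\nabla F|^2d\mu$ for all locally Lipschitz $F$. Then, for $p\ge2$,
$$\Big\|F-\int F\,d\mu\Big\|_{L^p(\mu)}\le C(p,C_0)\,\|\nabla F\|_{L^p(\mu)}.$$

## 6 Appendix B: Proofs

Let $\varphi_b$ be the $N(0,b^2I)$ density, and put

$$f_b=f*\varphi_b,\qquad\omega=\min(1,f/f_b).$$

Then $\omega f_b\le f$. By A.2,

$$\int(1-\omega)f\le\int(1-\omega)f_b=\mathrm{TV}(f,f_b)\le Kb\sqrt d. \tag{8}$$

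Markov's inequality gives, for every $u$, $x$ and $t$,

$$\pi\{y:\iota(y,u)\ge t\}\le e^{-t},\qquad\mathbb P\{\iota(x,e_1)\ge t\}\le e^{-t}. \tag{9}$$

### 6.1 Reduction to the true errors

Let $Y_0\sim\pi$, and let $U_1,\dots,U_M$ be iid with density $f$, independent of $Y_0$. With independent uniform indices $I_j\in\{1,\dots,M\}$ and standard normal $G_j$, put

$$u_j=U_{I_j}+bG_j,\qquad Y_j=g(Y_{j-1})+u_j. \tag{10}$$

**Lemma 6.1.** *Assume A.2, let $b>0$, and put $c_l=l^2/M+lKb\sqrt d$. The unconditional law of $(Y_0,u_1,\dots,u_l)$ is within $c_l$ in total variation of that of $(X_0,e_1,\dots,e_l)$. Under A.5, the law of $(Y_l,U_{I_l})$ is within $c_l$ of that of $(X_1,e_1)$.*

*Proof.* The indices are distinct except with probability at most $l^2/M$. Given distinct indices, the $u_j$ are iid with density $f_b$ and independent of $Y_0$. So (8) gives the first claim.

On the same event, $Y_{l-1}$ has law within $(l-1)Kb\sqrt d$ of $\pi$. By A.5, the law of $g(Y_{l-1})+bG_l$ is then within $lKb\sqrt d$ of the law with density $q$. This vector is independent of $U_{I_l}$, which gives the second claim. □

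In the next lemma and in Section 6.2, take $M=n$, $U_i=e_i$, $Y_0=X_0$ and $b=n^{-1/4}$. Then $c_l\le2l^2K^2n^{-1/4}$.

**Lemma 6.2.** *Under A.1, A.2 and A.4, the expected total variation distance between the conditional laws of $(X_j^*)_{j\le l}$ and $(Y_j)_{j\le l}$, given the data, is at most $8l^3K^2n^{-1/8}$.*

*Proof.* Use the same indices in both chains, and couple each Gaussian step maximally. If the chains agree at time $j-1$, their next conditional means differ by at most $\Delta W_j$, where $W_j=2+|Y_{j-1}|+|X_{I_j-1}|$. So the probability that they first separate at step $j$ is at most $\mathbb E\min(1,\Delta W_j/b)$.

By A.1 and Lemma 6.1, $\mathbb P(W_j>4n^{1/8})\le2Kn^{-1/8}+c_l$. The complementary event contributes at most $4n^{1/8}b^{-1}\mathbb E\min(1,\Delta)\le4Kn^{-1/8}$. Sum over $j$. □

### 6.2 Proof of Theorem 2.1

By Lemma 6.2 with $l=2k$, we may replace $X^*$ by $Y$ at cost $Cr_n$. Unmarked norms and inner products below refer to $L^2(\pi)$.

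*Step 1: concentration of a truncated transition operator.* Put

$$\lambda=n^{-1}(2Kn)^{-d},\qquad T=\{\lambda\le h<\infty\},\qquad D=5d\log n.$$

Splitting at $|x|=Kn$ gives $\pi(T^c)\le2/n$. Since $n\ge K\geq 3$, we also have $b^{-d}/\lambda\le e^D$. Define

$$s(y,u)=\omega(u)\mathbf 1\{y\in T,\ \iota(y,u)\le t\},$$

$$Q_zv(x)=\int v(g(x)+u)\,s(g(x)+u,u)\,\varphi_b(u-z)\,du.$$

For each fixed $u$,

$$\int v(g(x)+u)^2s(g(x)+u,u)^2\,\pi(dx)\le\int_Tv(y)^2\mathbf 1\{\iota(y,u)\le t\}\,q(y-u)\,dy\le e^t\|v\|^2.$$

Minkowski's inequality gives $\|Q_z\|\le e^{t/2}$.

The kernel of $Q_z$ with respect to $\pi$ is

$$\frac{s(y,y-g(x))\,\varphi_b(y-g(x)-z)}{h(y)}\le e^D, \tag{11}$$

for every $x$, and it vanishes for $y\notin T$. Hence $\|Q_z\|_{S_2}\le e^D$. Taking $p=2D$, we obtain

$$\|Q_z\|_{S_p}\le\|Q_z\|^{1-2/p}\|Q_z\|_{S_2}^{2/p}\le e^{1+t/2}.$$

Let $\hat Q=n^{-1}\sum_iQ_{e_i}$, $Q=\mathbb E\hat Q$ and $\eta=\|\hat Q-Q\|$. By (BCL),

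$$\mathbb E\eta\le8\sqrt{De^t/n}. \tag{12}$$

Since $\omega f_b\le f$, we have $0\le Q\le P$ as kernels. Thus $\|Q\|\le1$ and $\pi Q\le\pi$. By (8), the mass lost in one step is

$$1-\langle1,Q1\rangle\le\mathbb P(\iota>t)+\pi(T^c)+Kb\sqrt d\le\delta:=\mathbb P(\iota>t)+3K^2n^{-1/4}. \tag{13}$$

The mass lost in $j$ steps from $\pi$ is therefore at most $j\delta$.

*Step 2: a spectral gap on a large set.* Let $m=\lceil\tau\log n\rceil$, and let $\kappa$ be the kernel of $Q^m$ with respect to $\pi$. Comparing $Q^m$ with $P^m$ gives

$$\iint|\kappa(x,y)-1|\,\pi(dx)\pi(dy)\le m\delta+2\beta(m)\le\gamma:=3m\delta.$$

Let $S$ be the set of points $x$ at which both $\int|\kappa(x,y)-1|\pi(dy)$ and $\int|\kappa(y,x)-1|\pi(dy)$ are at most $1/4$. This set is not random, and $\pi(S^c)\le8\gamma$.

Write $\Pi v=\int v\,d\pi$, and let $R_0=\mathbf 1_S(Q^m-\Pi)^*\mathbf 1_S$, where the indicators act by multiplication. Schur's test gives $\|R_0\|\le1/4$. The function $R_01$ is bounded by $1/4$ in absolute value and has $L^1(\pi)$ norm at most $\gamma$. So $\|R_01\|\le\sqrt\gamma/2$.

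Now work on the event $m\eta\le1/8$, whose complement has probability at most $8m\mathbb E\eta$. On it,
$$\|\hat Q^m-Q^m\|\le(1+\eta)^m-1\le2m\eta.$$
Therefore $R=\mathbf 1_S(\hat Q^m-\Pi)^*\mathbf 1_S$ satisfies

$$\|R\|\le\tfrac12,\qquad\|R1\|\le2m\eta+\sqrt\gamma/2. \tag{14}$$

*Step 3: forgetting the starting point.* Let $J=\lceil2D\rceil$. Then $Jm\le22d\tau\log^2n<k$. Kill the chain $Y$ at step $j$ with probability $1-s(Y_j,u_j)$. Also kill it if it lies outside $S$ at one of the times $k-Jm+im$, for $0\le i\le J$.

Let $\zeta$ be the conditional probability, given the data, of being killed by time $2k$. Lemma 6.1 lets us bound its mean along a true stationary path:

$$\mathbb E\zeta\le c_{2k}+2k\delta+8(J+1)\gamma\le c_{2k}+Ck\delta. \tag{15}$$

Let $v_i$ be the conditional density, with respect to $\pi$, of the surviving mass at time $k-Jm+im$. Put $a_i=\int v_i\,d\pi\in[1-\zeta,1]$. By (11), $v_0\le e^D$. Each $v_i$ vanishes outside $S$, so

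$$v_{i+1}=\mathbf 1_S(\hat Q^m)^*v_i=a_i\mathbf 1_S+Rv_i.$$

Iterating,

$$v_J-a_{J-1}\mathbf 1_S=R^Jv_0+\sum_{i=1}^{J-1}a_{J-1-i}R^i1.$$

Since $2^{-J}e^D\le1/n$, (14) yields

$$\|v_J-1\|_{L^1(\pi)}\le n^{-1}+4m\eta+\sqrt\gamma+\zeta+8\gamma. \tag{16}$$

*Step 4: the upper bound.* Given $B_0,\dots,B_k$, let

$$\hat w=\mathbf 1_{B_0}\hat Q\mathbf 1_{B_1}\cdots\hat Q\mathbf 1_{B_k},$$

and define $w$ in the same way with $Q$. Both functions take values in $[0,1]$. The conditional probability that $Y_{k+j}\in B_j$ for all $j$ is within $\zeta$ of $\langle v_J,\hat w\rangle$. The corresponding true probability is within $k\delta$ of $\langle1,w\rangle$.

Write $\hat w-w$ as a telescoping sum, with factors $Q$ to the left of $\hat Q-Q$ and factors $\hat Q$ to its right. In each term, $\hat Q-Q$ acts on a function with values in $[0,1]$. Hence $\|\hat w-w\|\le k\eta$.

Uniformly in the sets, the two probabilities thus differ by at most

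$$\zeta+\|v_J-1\|_{L^1(\pi)}+k\eta+k\delta.$$

Take expectations, using (12), (15) and (16) and adding the probability of $m\eta>1/8$. This gives the bound

$$C\big\{c_{2k}+k\delta+\sqrt{m\delta}+k\sqrt{De^t/n}\big\}.$$

We may assume $\delta\le1$, since otherwise (5) is trivial. Then (5) follows from $m,D\le k$ and (13).

*Step 5: the lower bound.* Let $B=\bigcup_{i\le n}\{x:\iota(x,e_i)>t\}$. By (9), $\pi(B)\le ne^{-t}$ for every realization of the data. By Lemma 6.1,

$$\mathbb E\,\mathbb P^*(Y_k\in B)\ge\mathbb P\{\iota(Y_k,e_{I_k})>t\}\ge\mathbb P(\iota>t)-c_k.$$

This proves (6). □

### 6.3 Proof of Theorem 2.2

Take $t=(1+a)H/2$. Both $k$ and $K$ are polynomial in $d$, while $H\ge\log^5d$, so $r_n$ is negligible. If $a>1$, both terms in braces in (5) are negligible. If $a<1$, then $\mathbb P(\iota>t)\to1$ and $ne^{-t}\to0$ in (6). □

### 6.4 Two lemmas for contractions

**Lemma 6.3.** *Let $g$ be $\rho$-Lipschitz with $\rho<1$. Let the errors have finite second moment and a density with $L^1$-Lipschitz constant $L$. Then there is a unique stationary law, and for $r=1,2$,*

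$$\|X_0\|_{L^r}\le\frac{|g(0)|+\|e_1\|_{L^r}}{1-\rho},\qquad\mathrm{TV}(P^j(x,\cdot),P^j(x',\cdot))\le\tfrac12L\rho^j|x-x'|.$$

*In particular, A.1 and A.2 imply A.3 with $\tau=2\log_2K/(1-\rho)$.*

*Proof.* Existence and uniqueness follow from the usual backward iteration, and the moment bound from Minkowski's inequality. For the second bound, use common errors for $j-1$ steps and apply the Lipschitz property of the density at the last step.

Under A.1 and A.2 this gives $\beta(j)\le\min(1,K^2\rho^j)$. Now use $\min(1,y)\le y^\theta$ with $\theta=1/(2\log_2K)$. □

For the next lemma, let the $U_i$ in (10) have any law $\nu$, and let $Y_0$ have any law, both with finite second moments. Put

$$f_U=\frac1M\sum_{i=1}^M\varphi_b(\cdot-U_i),$$

and let $\pi_U$ be the stationary law of $(g,f_U)$. Lemma 6.3 with $L=1/b$ gives

$$\epsilon_m:=\mathbb E\,\mathrm{TV}(\mathcal L(Y_m\mid U),\pi_U)\le\frac{\rho^m}{b}\Big\{\mathbb E|Y_0|+\frac{|g(0)|+\mathbb E|U_1|+b\sqrt d}{1-\rho}\Big\}. \tag{17}$$

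**Lemma 6.4.** *Let $g$ be $\rho$-Lipschitz with $\rho<1$. Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be a Borel set with $\nu\{u:(x,u)\in\Gamma\}\le\theta$ for every $x$. Suppose that, given $U$, the data come from the stationary model $(g,f_U)$. Then, for every estimator and every $m\ge1$,*

$$\mathbb E\,\mathrm{TV}(\tilde\pi,\pi_U)\ge\mathbb P\{(Y_m,U_{I_m})\in\Gamma\}-M\theta-\frac{n+m}M-2\epsilon_m.$$

*Proof.* At cost $\epsilon_m$, replace the data by $Y_m,\dots,Y_{m+n}$. Let $\mathcal I=\{I_1,\dots,I_{m+n}\}$ and

$$B=\bigcup_{i\notin\mathcal I}\{x:(x,U_i)\in\Gamma\}.$$

Given the indices and the data, the $U_i$ with $i\notin\mathcal I$ still have law $\nu$. Hence $\mathbb E\tilde\pi(B)\le M\theta$.

Take a second run $(Y',I')$ of (10), independent of the first given $U$. Then

$$\mathbb E\pi_U(B)\ge\mathbb P(Y'_m\in B)-\epsilon_m\ge\mathbb P\{(Y'_m,U_{I'_m})\in\Gamma\}-\mathbb P(I'_m\in\mathcal I)-\epsilon_m.$$

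Finally, $\mathbb P(I'_m\in\mathcal I)\le(n+m)/M$. □

### 6.5 Proof of Theorem 2.3

*Upper bound.* On $\mathcal F_d$, Lemma 6.3 gives $\tau=O(\log^2d)$, so $k=O(dH^2\log^2d)$. Apply (5) with $t=H+H/\log d$ and constant $d^{\log d}$. We have $k^2(dH)^{-9/2}\to0$. The other terms are negligible because $a>1$ and $H\ge\log^5d$.

*Lower bound.* Let $K\le d^{O(1)}$ be the constant of the regular sequence. Note that $|g(0)|\le3K$ by A.1. Use the random density $f_U$ with $\nu=f$, $Y_0\sim\pi$ and

$$w=\frac H{\log^3d},\qquad M=\lceil e^{H-2w}\rceil,\qquad b=\exp(-\log^{4/3}d),\qquad m=\lceil\log^{5/3}d\rceil.$$

Then $e^{-w}$, $c_{m+1}$ and $\epsilon_m$ are negligible.

Apply Lemma 6.4 with $\Gamma=\{\iota\ge H-w\}$. By (9) we may take $\theta=e^{-H+w}$, so $M\theta\to0$. Since $a<1$, we have $(n+m)/M\to0$. By Lemma 6.1 and (7), $\mathbb P\{(Y_m,U_{I_m})\in\Gamma\}\to1$. So the risk averaged over $U$ tends to one, uniformly over estimators.

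It remains to prove that $\mathbb P(f_U\in\mathcal F_d)\to1$. Condition A.2 holds with constant $1/b\le d^{\log d}$. Condition A.1 holds with probability tending to one, by Lemma 6.3 and Markov's inequality. To control the information density, we first show that most of $\pi_U$ is dominated by a multiple of $\pi$.

Put $t=H+w$ and

$$r(y)=\int f_U(u)\,\omega(u)\,e^{\iota(y,u)}\,\mathbf 1\{|\iota(y,u)-H|\le w\}\,du.$$

For fixed $y$, this is an average of $M$ iid variables in $[0,e^t]$. Their mean is at most one, since $\omega f_b\le f$. The inequality $e^z\le1+2z$ on $[0,1]$ and the exponential Markov inequality give, for large $d$,

$$\mathbb P\{r(y)>e^{4w}\}\le\exp\{-Me^{-t}(e^{4w}-2)\}\le\exp(-e^w/2). \tag{18}$$

Kill the chain (10) at each step $j\le m$ by three successive rules:

1. with probability $1-\omega(u_j)$;
2. if $|\iota(Y_j,u_j)-H|>w$;
3. if $r(Y_j)>e^{4w}$.

Condition on $U$. If the surviving measure before a step is at most $c\pi$, then after the step and the first two rules it has Lebesgue density at most $c\,r(y)h(y)$. By induction, the surviving measure at time $j$ is at most $e^{4wj}\pi$.

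The expected mass removed by the first two rules is negligible, by Lemma 6.1, (7) and (8). Since $r\le e^t$, (18) bounds the expected mass removed by the third rule by

$$m\exp(4wm+t-e^w/2).$$

This is negligible, because $e^w\ge\exp(\log^2d)$ while $4wm+t\le d^{O(1)}$.

Together with (17), this produces a measure $\mu_U\le e^{4wm}\pi$ such that $\pi_U-\mu_U$ has negligible expected total variation norm. Let $h_U$, $q_U$ and $\iota_U$ belong to the model $(g,f_U)$.

The set $\{h_U>e^{5wm}h\}$ has $\pi$-measure at most $e^{-5wm}$, and hence $\mu_U$-measure at most $e^{-wm}$. The set $\{h_U<e^{-wm}h\}$ has $\pi_U$-measure at most $e^{-wm}$. The same argument applies to the images of these measures under $g$. So, in the stationary model $(g,f_U)$, both

$$\log\frac{h_U}{h}(X_1)\quad\text{and}\quad\log\frac{q_U}{q}(g(X_0))$$

lie in $[-wm,5wm]$ outside an event whose probability, averaged over $U$, is negligible. Outside that event,
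$$|\iota_U(X_1,e_1)-\iota(X_1,e_1)|\le6wm.$$

Averaged over $U$, the law of $(X_0,e_1)$ in this model is within $\epsilon_m+c_{m+1}$ of its law in the model $(g,f)$. By (7), the average probability that $|\iota_U-H|>7wm$ is therefore negligible. We have $7wm\le H/\log d$ for large $d$, and $(dH)^9\le d^{O(1)}$. Markov's inequality now gives $\mathbb P(f_U\in\mathcal F_d)\to1$. □

### 6.6 Least squares

**Lemma 6.5.** *If $g(x)=Ax$ and A.1 and A.2 hold, then $\mathbb E\min(1,\|\hat A-A\|)\le CK^4n^{-1/2}$ with $C$ absolute.*

*Proof.* We may assume $n\ge K^8$. Write $\bar X$ for the mean of $X_0,\dots,X_{n-1}$, and put

$$V=\sum_{i=1}^n(e_i-\mathbb Ee_1)(X_{i-1}-\bar X)^\top,\qquad\Sigma=\sum_{i=0}^{n-1}(X_i-\bar X)(X_i-\bar X)^\top.$$

When $\Sigma$ is invertible, $\hat A-A=V\Sigma^{-1}$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give $\mathbb E\|V\|\le2K^2\sqrt n$.

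Let $N=\lfloor n/2\rfloor$ and $W_j=X_{2j+1}-X_{2j}$ for $0\le j<N$. Then $\Sigma\succeq\frac12\sum_jW_jW_j^\top$. For a unit vector $v$, A.2 implies that the density of $v^\top e_1$ is bounded by $K$. So $|v^\top W_j|\le1/(8K)$ has probability at most $1/4$ given the past up to time $2j$. By the Azuma–Hoeffding inequality, at least $N/2$ of the $|v^\top W_j|$ exceed $1/(8K)$, except with probability $e^{-N/8}$.

Apply this on a net of the unit sphere with mesh $1/(16K^2n)$ and at most $(48K^2n)^d$ points. By Markov's inequality, at most $N/4$ of the $|W_j|$ exceed $Kn$, except with probability $8/n$. Hence

$$\Sigma\succeq\frac N{8(16K)^2}\,I$$

except with probability $8/n+(48K^2n)^de^{-N/8}\le C/n$. The claim follows. □

### 6.7 Proof of Corollary 3.1

We first verify A.2. By smoothing with a Gaussian and passing to the limit, we may assume that $f=e^{-V}$ is smooth and has covariance at least $I$. Let $Z,Z',Z''$ be iid with density $f$, and put

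$$B(y,x)=V(y)-V(x)-\nabla V(x)^\top(y-x)\ge0.$$

Integration by parts gives $\mathbb EB(Z',Z)=d$. Also,

$$\nabla V(Z)^\top(Z'-Z'')=V(Z')-V(Z'')-B(Z',Z)+B(Z'',Z).$$

By (BM), the right side has expected absolute value at most $Cd$. For log-concave laws on the line, $L^1$ and $L^2$ norms are comparable, so $\mathbb E|v^\top(Z'-Z'')|\ge c|v|$. Hence $\int|\nabla f|=\mathbb E|\nabla V(Z)|\le Cd$, which gives A.2.

Lemmas 6.3 and 6.5 give A.1, A.3 and A.4 with polynomial constants. The density $h=f*q$ inherits the $L^1$-Lipschitz bound of $f$. Since $q(x)=h(A^{-1}x)/|\det A|$, A.5 holds with constant $Cd\|A^{-1}\|$.

The stationary law is that of $\sum_{j\ge0}A^je_{-j}$, so it is log-concave. By (4) and (BM), $H=\log(1/|\det A|)$ and

$$\mathbb P(|\iota-H|>H/\log^3d)\le4\exp(-c\log^2d).$$

This proves (7). All these bounds are uniform in $f$, which gives the assertion about $\mathcal F_d$.

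Finally, Lemma 6.5 gives A.4 on $\mathcal F_d$ with constant $Cd^{4\log d}$. The upper bound in Section 6.5 is unaffected by this larger constant. □

### 6.8 Proof of Corollary 3.2

The assumptions give $\mathbb E|e_1|^2\le Cd$ and $\int|\nabla f|\le C_1\sqrt d$. With Lemma 6.3, they yield A.1–A.3.

A $\rho$-Lipschitz map multiplies the Poincaré constant by at most $\rho^2$, and these constants are subadditive under convolution. Iterating from a point mass and passing to the limit shows that $\pi$ has Poincaré constant at most $C/(1-\rho^2)$.

Since $\nabla\log h(X_1)=\mathbb E[\nabla\log f(e_1)\mid X_1]$, we have $\|\nabla\log h\|_{L^p(\pi)}\le C_p\sqrt d$. Applying (P) to the three terms of (4) gives $\|\iota-H\|_{L^p}\le C_p'\sqrt d$ for every $p$. Moreover $d\log(1/\rho)\le H=O(d\log d)$. Markov's inequality now gives (7).

Finally, a change of variables gives

$$\int|\nabla q|\le\sup\|(Dg)^{-1}\|\int\big|\nabla\log h-\nabla\log|\det Dg|\big|\,d\pi\le d^{O(1)},$$

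which is A.5. □

### 6.9 Proof of Theorem 3.3

(i) Condition A.2 holds because the errors have a standard normal component. Lemmas 6.3 and 6.5 give A.1, A.3 and A.4, with $K\le d^{O(1)}$ and $\tau=O(d\log d)$. For any fixed $C$, we have $k\le d^5$ when $d$ is large.

The vector $AX_0$ has an independent Gaussian component with covariance

$$\sum_{j\ge1}A^j(A^j)^\top\succeq\frac{(1-2\alpha)^2}{1-(1-2\alpha)^2}\,I\succeq\frac1{16\alpha}I.$$

Convolution decreases the $\chi^2$ divergence, so

$$\int\frac{q(x-u)^2}{q(x)}\,dx\le e^{16\alpha|u|^2}.$$

Also $|e_1|\le3\sqrt d$ except with probability $e^{-d/2}$. Write

$$e^\iota=\frac{q(X_1-e_1)}{q(X_1)}\cdot\frac{q(X_1)}{h(X_1)}.$$

Apply Markov's inequality to each factor, conditioning on $e_1$ for the first. This gives

$$\mathbb P(\iota>t)\le e^{-d/2}+e^{144\alpha d-t/2}+e^{-t/2}.$$

With $t=\frac12\log n$ and $C$ large enough, the right side of (5) tends to zero.

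(ii) Apply Lemma 6.4 with $\nu=N(0,I/4)$, $b=1$, $m=d^2$ and $M=\lceil e^{\alpha d/300}\rceil$. Let $Y_0$ have the stationary law for $N(0,5I/4)$ errors. By (17), $\epsilon_m\to0$. All the $U_i$ lie in the ball of radius $\sqrt d$ except with probability $Me^{-d/2}\to0$. Thus $f_U$ belongs to the model with probability tending to one. Take

$$\Gamma=\{(x,u):x^\top u>\sqrt{\alpha d}\,|x|/20\}.$$

The Gaussian tail bound allows $\theta=e^{-\alpha d/200}$. Then $M\theta$, $(n+m)/M$ and $m^2/M$ all tend to zero.

Given distinct indices, $Y_m=\xi+W$, where $\xi=U_{I_m}\sim N(0,I/4)$ and $W$ is an independent centered Gaussian vector. Both $Y_m$ and $W$ have covariance at most $5I/(4\alpha)$. Hence $|Y_m|\le2\sqrt{d/\alpha}$ with probability tending to one.

The variable $Y_m^\top\xi$ has mean $d/4$ and variance $O(d/\alpha)=o(d^2)$. So it exceeds $d/8$ with probability tending to one. It follows that $\mathbb P\{(Y_m,U_{I_m})\in\Gamma\}\to1$, and Lemma 6.4 proves (ii).

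For the final assertion, use (i) if $\alpha d/\log d$ is bounded. Otherwise use (ii) along a subsequence. □

## 7 References

N. Alon, Y. Roichman, 1994. Random Cayley graphs and expanders, *Random Structures & Algorithms* **5**, pp. 271–284.

K. Ball, E. Carlen, E. Lieb, 1994. Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115**, pp. 463–482.

S. Bobkov, M. Madiman, 2011. Concentration of the information in data with log-concave distributions, *Ann. Probab.* **39**, pp. 1528–1543.

C. Chang, D. Politis, 2011. Bootstrap with larger resample size for root-n consistent density estimation with time series data, *Statist. Probab. Lett.* **81**, pp. 652–661.

A. De, P. Long, R. Servedio, 2019. Density estimation for shift-invariant multidimensional distributions, *Proc. ITCS 2019*; arXiv:1811.03744.

J. Franke, J.-P. Kreiss, E. Mammen, M. Neumann, 2002. Properties of the nonparametric autoregressive bootstrap, *J. Time Series Analysis* **23**, pp. 555–585.

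H. Furstenberg, 1963. Noncommuting random products, *Trans. Amer. Math. Soc.* **108**, pp. 377–428.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy, 2020. Convergence of smoothed empirical measures with applications to entropy estimation, *IEEE Trans. Inform. Theory* **66**, pp. 4368–4391.

T. S. Han, S. Verdú, 1993. Approximation theory of output statistics, *IEEE Trans. Inform. Theory* **39**, pp. 752–772.

K. H. Kim, T. Zhang, W. B. Wu, 2015. Parametric specification test for nonlinear autoregressive models, *Econometric Theory* **31**, pp. 1078–1101.

Z. Landau, A. Russell, 2004. Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem, *Electron. J. Combin.* **11**, R62.

E. Milman, 2009. On the role of convexity in isoperimetry, spectral gap and concentration, *Invent. Math.* **177**, pp. 1–43.

D. Ruelle, 1997. Positivity of entropy production in the presence of a random thermostat, *J. Statist. Phys.* **86**, pp. 935–951.

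A. Saavedra, R. Cao, 1999. Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process, *Stochastic Process. Appl.* **80**, pp. 129–155.

A. Schick, W. Wefelmeyer, 2007. Uniformly root-n consistent density estimators for weakly dependent invertible linear processes, *Ann. Statist.* **35**, pp. 815–843.

L. Truquet, 2019. Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models, *Bernoulli* **25**, pp. 2107–2136.

A. Wyner, 1975. The common information of two dependent random variables, *IEEE Trans. Inform. Theory* **21**, pp. 163–179.
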